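# On the memory needed for separation: the multi-index assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Dokka, Mourtos and Spieksma separate the clique inequalities of the three-index assignment polytope in time linear in $T$, the size of the support of the given point. We determine how far the memory of exact separation can be reduced when the support is scanned sequentially, in an arbitrary order. For three index sets of size $n$, and $T$ at least a constant multiple of $n\log n$, the memory needed is, up to a logarithmic factor, $T$ with one scan, $\min\{T,n^2\}$ with two scans, and $n$ with any larger constant number of scans. For $k$ index sets and $1\le s<k$, the number of scans needed with $O(n^s)$ words is $\sum_{i\le k-s}\binom ki$, up to a factor polynomial in $k$. The lower bounds are unconditional and hold for randomized algorithms.

## 1 Motivation

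A separation routine decides whether a fractional point $x$ violates an inequality from a given class. Dokka, Mourtos and Spieksma [7] propose to regard the list $\mathrm{sup}(x)$ of positive entries as the whole input of such a routine. They picture a dedicated machine that receives these lists from many solvers. For the clique inequalities of the three-index assignment polytope they achieve time $O(T)$, where $T=|\mathrm{sup}(x)|$, and they indicate an extension to $k$ indices.

This is the time it takes to read the list. However, their algorithms also keep up to $O(T)$ partial sums and look up individual entries of $x$. That is harmless at an extreme point of the linear relaxation, where $T=O(n)$. A point produced by an interior point method, or by averaging many solutions, can have a much larger support. Must the separating machine store its input, or can it reread the list a few times instead?

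We answer this question for exact separation and an arbitrary order of the list. For three indices and $Cn\log n\le T\le n^3$, where $C$ is a constant, the answer is as follows (Section 5).

| Scans | Bits necessary | Words sufficient, in $O(T)$ time |
|---|---|---|
| $1$ | $\Omega(T)$ | $O(T)$ |
| $2$ | $\Omega(\min\{T,n^2\})$ | $O(\min\{T,n^2\})$ |
| $p\ge3$ | $\Omega(n/p)$ | $O(n)$ |

Our main result concerns the full class of clique inequalities with $k$ indices (Section 6). Write $\Phi(k,j)=\sum_{0\le i\le j}\binom ki$, and let $1\le s<k$.

- With $k\,\Phi(k,k-s)+2$ scans, $O(n^s)$ words suffice.
- With at most $\Phi(k,k-s-5)/(1024k^4)$ scans, $\Omega(n^{s+1})$ bits are necessary, even when $T=O(n^{s+1})$.

Thus memory $n^{k/2}$ already requires $2^k/k^{O(1)}$ scans, while $O(k2^k)$ scans bring the memory all the way down to $O(n)$ words.

## 2 An overview of related work

### 2.1 Clique separation

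Balas and Saltzman [3] classify the cliques for three indices and separate them in $O(n^4)$ time. Balas and Qi [2] improve this to $O(n^3)$, and [7] to $O(T)$. Our three-index algorithms start from the thresholds $\frac13$ and $\frac14$ used in [7].

Magos and Mourtos [15] treat clique facets and their separation for more indices. Chan and Lau [4] use the bounded kernels of intersecting families to capture all clique inequalities by a linear program of polynomial size, for fixed $k$. We also use such kernels. We know of no earlier trade-off between memory and scans for these separation problems.

### 2.2 Streaming

Such trade-offs are known for other problems, including linear programming in fixed dimension [5] and graph matching [12]. Lower bounds commonly come from pointer chasing [19]. Guruswami and Onak [12] analyse a disjunction of many pointer chasing instances, and our two-scan bound follows that general plan.

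The summary in Section 6.1 combines the counters of Misra and Gries [17] with the sunflower lemma [9]. Sunflowers are also used in streaming kernelization [10]. The rank argument in that section is a variant of the algebraic proofs of Bollobás-type inequalities; see Alon [1].

## 3 The model

We study the following problem.

- INSTANCE: a list of the pairs $(e,x_e)$ with $x_e>0$, each occurring once, in an arbitrary order, for a point $x$ of the linear relaxation.
- QUESTION: Does $x$ violate a clique inequality?

The values are multiples of $1/D$ for a given integer $D$, and a *word* has $O(\log(nD))$ bits. A *$p$-scan algorithm* reads the list $p$ times from left to right and has no other access to it. In asymptotic statements about $n$, the number of indices $k$ is fixed and constants may depend on it.

Our algorithms are deterministic. Our lower bounds allow unlimited computation time and error probability $\frac13$. They use inputs with $D=n^{O(1)}$, for which a word has $O(\log n)$ bits.

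We use three known facts about randomized communication with error $\frac13$.

- **Index** [14]. Alice has $\nu$ bits and sends one message to Bob, who must report the bit at a position known only to him. The message needs $\Omega(\nu)$ bits.
- **Disjointness** [13]. Deciding whether two subsets of $[\nu]=\{1,\dots,\nu\}$, one held by each player, intersect needs $\Omega(\nu)$ bits.
- **Pointer chasing** ([19]; in this form, [16, Corollary 1.3]). Alice and Bob have maps $f_A,f_B:[\nu]\to[\nu]$. Starting from $1$, apply $f_A,f_B,f_A,\dots$ for $r$ steps. Computing the parity of the result in $r-1$ rounds, with Alice speaking first, needs $\Omega(\nu/r)$ bits.

## 4 The $k$-index assignment polytope

There are $k\ge3$ disjoint *classes* of $n$ elements each. A *tuple* is a set with exactly one element from each class, and a *partial tuple* has at most one from each class. For a family $Q$ of tuples, its *weight* is $x(Q)=\sum_{e\in Q}x_e$. We write $x[S]$ for the weight of the tuples containing $S$, and call $x[\{v\}]$ the *load* of $v$. The linear relaxation $P^{n,k}$ consists of all $x\ge0$ in which every load equals $1$.

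A family is *intersecting* if any two of its members share an element. The clique inequalities are $x(Q)\le1$ for the maximal intersecting families $Q$ of tuples. We call $x$ *violating* if some intersecting family has weight greater than $1$. As $x\ge0$, this is equivalent to the violation of a clique inequality.

For $k=3$, every maximal intersecting family without a common element is of one of two types [3].

- *Type I:* all triples that share at least two elements with a given triple.
- *Type II:* four triples $\{u,v,w\},\{u',v,w'\},\{u,v',w'\},\{u',v',w\}$, where a prime denotes a different element of the same class.

In the lower bounds it is convenient to use a *packing*: a vector $y\ge0$ with all loads at most $1$, on classes that may differ in size.

**Lemma 1** *A packing $y$ on $n$ elements in total yields a point $x\in P^{n,k}$ with $|\mathrm{sup}(x)|\le k|\mathrm{sup}(y)|+n$ that is violating if and only if $y$ is. A $p$-scan algorithm for $x$ gives one for $y$ with $O(n)$ additional words.*

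*Proof* Take $k$ disjoint copies of $y$. In copy $c$, move the elements of class $a$ to class $a+c$ modulo $k$. Each new class has $n$ elements. The $k$ copies of an element $v$ form a tuple, the *link* of $v$, which receives value $1-y[\{v\}]$. All loads are now $1$.

An intersecting family in the support contains at most one link, and its other tuples come from a single copy. If it contains a link, all its members share an element, so its weight is at most $1$. This proves the equivalence.

To simulate a scan of $x$, generate the copies while reading $y$, record the loads, and append the links. $\square$

Unused elements can be added to a packing, so at most $n$ elements are enough.

## 5 Separating clique inequalities with three indices

In this section $T$ is an upper bound on the size of the support.

### 5.1 Algorithms

**Lemma 2** *For $k=3$, clique inequalities can be separated with three scans, $O(n)$ words and $O(T)$ time. They can also be separated with two scans, $O(n^2)$ words and $O(T+n^2)$ time.*

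*Proof* Recall that the weighted Misra–Gries summary [17] with $c$ counters retains every item carrying more than a fraction $1/(c+1)$ of the total weight.

*Type I.* Suppose the inequality with centre $\{u,v,w\}$ is violated. One of its three pairs, say $\{u,v\}$, has $\sigma=x[\{u,v\}]>\frac13$. The triples containing exactly one of $u,v$ have weight $2(1-\sigma)$. Violation means that those containing $w$ have weight greater than $1-\sigma$, which is a strict majority.

In scan 1, use two counters for each element $u$ and each other class. This gives candidates that include every $v$ with $x[\{u,v\}]>\frac13$. Keep a pair when each of its elements is a candidate of the other. In scan 2, use one counter per kept pair to find a candidate for $w$. In scan 3, evaluate the resulting inequalities.

*Type II.* We may assume that no inequality of type I is violated. Let $c=\{u,v,w\}$ and $h=\{u',v,w'\}$ have the largest and second largest values in a violated inequality of type II. Then $x_c>\frac14$ and $x_h>(1-x_c)/3$. Hence both are among the three largest triples containing $v$, however ties are broken.

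Put $\theta=1-x_c-x_h$. The type I inequalities with centres $\{u,v,w'\}$ and $\{u',v,w\}$ give $x[\{u,w'\}]\le\theta$ and $x[\{u',w\}]\le\theta$. The two remaining triples have total value greater than $\theta$. So one of them exceeds $\theta/2$, and it is the unique largest triple containing $\{u,w'\}$, or the unique largest containing $\{u',w\}$. That triple determines $v'$.

In scan 1, keep the three largest triples at each element, and form the pairs $(c,h)$ of this shape with $x_c>\frac14$. In scan 2, find for each pair a largest triple containing $\{u,w'\}$ and one containing $\{u',w\}$. In scan 3, evaluate the resulting inequalities.

*Complexity.* Attach the record of $\{u,v\}$ to $u$ and $v$, and the record of $(c,h)$ to the elements of $c$. An element lies in at most four kept pairs and in at most three triples of value greater than $\frac14$, so it carries $O(1)$ records. A triple affects only records attached to its own elements, and is therefore processed in constant time.

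With two scans, scan 2 instead stores $\sigma$ and the total for every $w$ for each kept pair. For each $(c,h)$, it stores all triples containing $\{u,w'\}$ or $\{u',w\}$. This takes $O(n)$ words per record, and makes scan 3 unnecessary. $\square$

### 5.2 Lower bounds

Assume $Cn\log n\le T\le n^3$, with $C$ a sufficiently large constant. The $O(n\log n)$ additional bits of Lemma 1 are then absorbed in the bounds of Lemmas 3 and 5.

**Lemma 3** *One scan requires $\Omega(T)$ bits.*

*Proof* Each class is $\{0,\dots,N\}$, with $N=\lfloor n/3\rfloor-1$. Alice has one bit for each member of a fixed set of $\min\{N^3,\lfloor T/6\rfloor\}$ triples in $[N]^3$. She lists the triples whose bit is $1$, each with value $1/(3N^3)$. Bob wants the bit of $(i,j,l)$, and appends $(i,0,0)$, $(0,j,0)$ and $(0,0,l)$, each with value $\frac13$. This is a packing.

A family of weight greater than $1$ must contain Bob's three triples and at least one of Alice's. The only triple in $[N]^3$ meeting all three is $(i,j,l)$. Hence the packing is violating exactly when the wanted bit is $1$, and the Index bound applies. $\square$

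For two scans we need a three-player problem. For each $i\in[N]$, Alice has $A_i:[\nu]\to\{0,1\}$, Bob has $B_i:[\nu]\to[\nu]$, and Carol has $c_i\in[\nu]$. Put $b_i=B_i(c_i)$. The players must decide whether $A_i(b_i)=1$ for some $i$.

**Lemma 4** *Suppose the players solve this problem with error $\frac13$ by passing a $\mu$-bit state in the order Alice, Bob, Carol, Alice, Bob, Carol. If $\nu$ exceeds a suitable constant, then $\mu=\Omega(N\nu)$.*

*Proof* Choose $m\in[N]$ uniformly. Choose the inputs $(A_i,B_i,c_i)$ independently and uniformly, conditioned on $A_i(b_i)=0$ for $i\ne m$. The correct answer is the fair bit $z=A_m(b_m)$. Fix the random choices of the protocol so that its error on this distribution is at most $\frac13$.

Let $M_1$ and $M_3$ be Alice's messages, and let $M_2$ be Bob's first message. Then $M_1$ is a function of $A$, $M_2$ of $(M_1,B)$, and $M_3$ of $(M_2,c,A)$. The output is a function of $(M_3,B,c)$. Let $t\in[\nu]$ be uniform and independent of everything else.

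For random variables $Z$ and $W$, let $\delta(Z\mid W)$ be the expected total variation distance between the law of $Z$ given $W$ and the uniform law. Adding variables to $W$ cannot decrease this quantity. Changing the joint law of $(Z,W)$ by $\epsilon$ in total variation changes it by at most $2\epsilon$.

Let $\delta_0$ denote the same quantity after conditioning on $z=0$. This conditioning changes the law of any variable $V$ by exactly $\delta(z\mid V)$. So, if $(Z,W)$ is a function of $V$, then
$$\delta(Z\mid W)\le\delta_0(Z\mid W)+2\delta(z\mid V).\tag{1}$$

*Step 1.* Given $z=0$, the index $m$ is uniform and independent of the inputs. Given also $(c,b)$, the entries $A_i(j)$ with $j\ne b_i$ and $B_i(j)$ with $j\ne c_i$ are independent and uniform. Their conditional mutual informations with $(M_1,M_2,M_3)$ therefore sum to at most $3\mu$. Put $H=(m,t,c,b,M_1,M_2,M_3)$. The inequalities of Pinsker and Jensen give
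$$\delta_0(A_m(t)\mid H),\ \ \delta_0(B_m(t)\mid H)\ \le\ \eta:=\frac1\nu+\sqrt{\frac{3\mu}{N\nu}}.\tag{2}$$

*Step 2.* Put $\xi=\nu^{-1/2}$, and let the subscript $-m$ omit coordinate $m$. The fraction of $j\in[\nu]$ with $A_m(B_m(j))=0$ has mean $\frac12$ and variance at most $1/(2\nu)$. Hence $\delta(z\mid m,A,B,c_{-m},t)\le\xi$.

Put $W'=(m,c_{-m},b_{-m},M_1,M_2)$ and $W=(W',c_m)$. Both $c_m$ and $t$ are uniform and independent of $(m,A,B,c_{-m})$, which determines $W'$. By (1) and (2),
$$\delta(b_m\mid W)=\delta(B_m(t)\mid W',t)\le\gamma:=\eta+2\xi .$$

*Step 3.* Given $(m,c,b_{-m})$, the inputs $A$ and $B$ are independent. Each successive message restricts only one of them. They therefore remain independent given $W$, and given $(W,M_3)$.

It follows that the laws of $(W,A,b_m)$ and $(W,A,t)$ are within distance $\gamma$. The fraction of zeros of $A_m$ differs from $\frac12$ by at most $\xi$ in expectation. Hence $\delta(z\mid W,A)\le\gamma+\xi$.

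*Step 4.* Apply (1) with $V=(W,A,t)$, which determines $M_3$. Together with (2), this gives
$$\delta(A_m(t)\mid W,M_3,t)\le\eta+2\gamma+2\xi.$$
Replacing $t$ by $b_m$ costs at most $2\gamma$. By the independence in Step 3, revealing the rest of $B$ gives no further information about $z$. Thus
$$\delta(z\mid W,M_3,B)=\delta(z\mid W,M_3,b_m)\le5\eta+10\xi .$$
The output is a function of $(W,M_3,B)$, so $5\eta+10\xi\ge\frac16$. For large $\nu$ this forces $\mu=\Omega(N\nu)$. $\square$

**Lemma 5** *Two scans require $\Omega(\min\{T,n^2\})$ bits.*

*Proof* Put $N=\lfloor n/6\rfloor$, $\nu=\min\{N,\lfloor T/(3n)\rfloor\}$ and $\varepsilon=1/(3N\nu^2)$. The three classes consist of elements $u_i,u_i'$; of elements $v_i,v_j'$; and of elements $w_i,w_j'$, where $i\in[N]$ and $j\in[\nu]$. For each $i$ the players list the following triples.

| Player | Triples | Value |
|---|---|---|
| Alice | $\{u_i',v_j',w_i\}$ for all $j$ with $A_i(j)=1$ | $\varepsilon$ |
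| Bob | $\{u_i,v'_{B_i(j)},w'_j\}$ for all $j$ | $\nu\varepsilon$ |
| Carol | $h_i=\{u_i',v_i,w'_{c_i}\}$ | $\nu^2\varepsilon$ |
| Carol | $g_i=\{u_i,v_i,w_i\}$ | $1-(\nu^2+\nu)\varepsilon$ |

The triples other than the $g_i$ have total weight at most $1$, and the elements of each $g_i$ have load at most $1$. So this is a packing. Lemma 1 turns it into a point with support at most $T$.

An intersecting family of weight greater than $1$ contains some $g_i$, and then contains only triples listed for that $i$. Alice's triples for $i$ weigh at most $\nu\varepsilon$ and Bob's weigh $\nu^2\varepsilon$, so the family must contain $h_i$. Of Bob's triples, only the one with $j=c_i$ meets $h_i$, and the family must contain it too.

These three triples have weight exactly $1$. The only possible triple of Alice meeting all of them is the one with $j=b_i$. Hence the packing is violating exactly when $A_i(b_i)=1$ for some $i$. Now apply Lemma 4. $\square$

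**Lemma 6** *Any $p$-scan algorithm requires $\Omega(n/p)$ bits, even on half-integral points.*

*Proof* We reduce from Disjointness on $\lfloor n/9\rfloor$ positions. Each position has its own elements $1,2,3$ in each class, and three triples of value $\frac12$:

- the triple $(2,1,1)$;
- the triple $(1,1,2)$ if Alice's set contains the position, and $(1,3,2)$ otherwise;
- the triple $(1,2,1)$ if Bob's set contains the position, and $(1,2,3)$ otherwise.

They intersect pairwise exactly when both sets contain the position. Each load depends on the input of at most one player. The players can therefore list the point of Lemma 1, including its links, without communicating. They simulate $p$ scans by exchanging $2p-1$ memory states. $\square$

**Theorem 1** *Let $k=3$ and $Cn\log n\le T\le n^3$. Exact clique separation on points with support at most $T$ requires $\Omega(T)$ bits with one scan, $\Omega(\min\{T,n^2\})$ bits with two scans, and $\Omega(n/p)$ bits with $p$ scans. In $O(T)$ time it is possible with one scan and $O(T)$ words, with two scans and $O(\min\{T,n^2\})$ words, and with three scans and $O(n)$ words.*

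*Proof* The lower bounds are Lemmas 3, 5 and 6. For the bound of $O(T)$ words, store the list and run the three-scan algorithm in memory. The other upper bounds are given by Lemma 2. $\square$

## 6 Separating clique inequalities with $k$ indices

### 6.1 An algorithm with $O(n^s)$ words

We first build a summary that finds frequent subsets, even when a few elements, unknown during the scan, are forbidden afterwards.

**Lemma 7** *Fix $u\ge1$ and $\eta>0$. From one scan of a list of weighted tuples, using $O(1)$ words and $O(1)$ time per tuple, one can compute a set $\Gamma$ of $O(1)$ elements with the following property. Let $X$ and $G$ be any sets with $|X|\le u$. If the tuples avoiding $X$ have weight $W>0$, and those among them containing $G$ have weight at least $\eta W$, then $G\subseteq\Gamma$.*

*Proof* Choose an integer $q$ with $2q-3u>3^k/\eta$. Maintain a family of sets with positive weights $w$, and insert each tuple as it arrives.

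Whenever $q$ stored sets of equal size have the same pairwise intersection $C$, *merge* them: subtract their least weight $\omega$ from each, add $q\omega$ to the weight of $C$, and discard sets of weight zero. By the sunflower lemma [9], at most $i!(q-1)^i$ sets of size $i$ remain when no merge is possible. Each merge decreases the sum of the sizes of the stored sets, so an insertion causes $O(1)$ merges. Let $\Gamma$ be the union of the sets stored at the end.

Given $X$, consider the potential
$$\Psi=\sum_{A\cap X=\emptyset}3^{|A|}w(A).$$
Insertions add $3^kW$ to it in total. A merge whose $C$ meets $X$ affects no set avoiding $X$. In any other merge, at least $q-u$ of the $q$ sets avoid $X$, so $\Psi$ drops by at least
$$3^{|C|}\big(3(q-u)-q\big)\omega\ge(2q-3u)\omega.$$
The amounts $\omega$ of these merges therefore sum to less than $\eta W$.

Now consider the weight of the stored sets that avoid $X$ and contain $G$. Such a merge does not decrease it if $G\subseteq C$. Otherwise at most one of the $q$ sets contains $G$, so it decreases by at most $\omega$. This weight is thus positive at the end, which gives $G\subseteq\Gamma$. $\square$

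From now on, $u=k^{k+1}$ and $\eta=k^{-k}2^{-u}$. We write $\Gamma(S)$ for the summary of the listed tuples that contain $S$.

For the analysis, take an intersecting family of tuples of maximum weight. Extend it to a maximal intersecting family $\mathcal F$ of nonempty partial tuples. A partial tuple belongs to $\mathcal F$ exactly when it meets every member of $\mathcal F$. Call the minimal members of $\mathcal F$ *generators*.

There are at most $k^k$ generators, by the branching argument of Erdős and Lovász [8]. Indeed, start from $S=\emptyset$. While the partial tuple $S$ is not in $\mathcal F$, fix a member disjoint from $S$ and branch on which of its elements to add. This tree has depth at most $k$ and at most $k$ branches per node, and every generator is a leaf. Hence the union $U$ of the generators has at most $u$ elements.

For $K\subseteq U$, let $E(K)$ be the set of tuples $e$ such that $e\cap K$ contains no generator. Put $\Delta(K)=x(E(K)\cap\mathcal F)$. This is the weight lost by using only the generators inside $K$.

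**Lemma 8** *If $K\subseteq U$ contains a generator and $\Delta(K)>0$, then some generator $G\not\subseteq K$ satisfies $G\cap K\ne\emptyset$ and $G\subseteq\Gamma(G\cap K)$.*

*Proof* Write $\Delta=\Delta(K)$. Some generator $G$ lies in tuples of $E(K)$ of total weight at least $\Delta/k^k$. Necessarily $G\not\subseteq K$.

The set $S=G\cap K$ meets every generator inside $K$, and so is nonempty. Consequently, the tuples outside $E(K)$ and the tuples containing $S$ together form an intersecting family. Since $\mathcal F$ has maximum weight, the tuples of $E(K)$ containing $S$ weigh at most $\Delta$.

Group the tuples of $E(K)$ containing $G$ by their intersection with $K$. Some group, with intersection $R$, weighs at least $\eta\Delta$. Put $X=K\setminus R$. Every tuple avoiding $X$ lies in $E(K)$. So the tuples containing $S$ and avoiding $X$ weigh at most $\Delta$, while those among them containing $G$ weigh at least $\eta\Delta$. Apply Lemma 7. $\square$

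**Algorithm 1** Clique separation with $O(n^s)$ words

1. Set $K(v)=\{v\}$ for every element $v$.
2. Perform $k\,\Phi(k,k-s)+1$ rounds as follows.
   - At the start of the round, call a nonempty partial tuple $S$ *tracked* if $|S\setminus K(v)|\le s-1$ for some $v$.
   - In one scan, compute $\Gamma(S)$ for all tracked $S$.
   - For each $v$, repeat $u$ times: add to $K(v)$ all sets $\Gamma(S)$ with $S$ tracked and $S\subseteq K(v)$.
3. In a last scan, compute $x[S]$ for every $v$ and every nonempty partial tuple $S\subseteq K(v)$.
4. For every $v$ and every intersecting family of nonempty partial tuples inside $K(v)$, compute by inclusion–exclusion the weight of the tuples containing one of its members. Report the family if this weight exceeds $1$.

**Theorem 2** *For fixed $k\ge3$ and $1\le s<k$, Algorithm 1 separates all clique inequalities on $P^{n,k}$ with $k\,\Phi(k,k-s)+2$ scans, $O(n^s)$ words and $O((T+n^s)\log n)$ time.*

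*Proof* Each $K(v)$ has size bounded in terms of $k$, so $O(n^s)$ sets are tracked. We keep them in a sorted table, and each tuple updates at most $2^k$ summaries. This gives the complexity. Every reported family clearly shows that $x$ is violating.

Now suppose that $x$ is violating. Some generator $G_0$ has $x[G_0]>k^{-k}$. Fix $v\in G_0$. Lemma 7 with $X=\emptyset$ gives $G_0\subseteq\Gamma(\{v\})$.

We define sets $K_0=\{v\}\subseteq K_1\subseteq\cdots\subseteq U$ such that $K_t\subseteq K(v)$ after round $t$. In round $t$, start with $K=K_{t-1}$, or with $K=G_0$ if $t=1$. While $\Delta(K)>0$, take a generator $G$ from Lemma 8. If $|(G\cap K)\setminus K_{t-1}|\le s-1$, then $G\cap K$ is tracked, and we replace $K$ by $K\cup G$. Otherwise we stop. Let $K_t$ be the final $K$. There are at most $u$ enlargements, counting the one to $G_0$, so the algorithm reproduces all of them.

If $\Delta(K_t)=0$, Step 4 finds the violation. It remains to show that if $\Delta(K_t)>0$ for $t=1,\dots,L$, then $L\le k\,\Phi(k,k-s)$.

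The sets $Z_t=K_t\setminus K_{t-1}$ are pairwise disjoint. Round $t$ stops at a generator $G_t$ with $|G_t\cap Z_t|\ge s$. The set $O_t=G_t\setminus Z_t$ has at most $k-s$ elements. It is a proper subset of a generator, so some $H_t\in\mathcal F$ is disjoint from it.

Identify the elements with distinct positive integers. Regard a partial tuple as a point of $\mathbb R^k$, with $0$ in its unused classes, and define
$$f_t(z)=\prod_{w\in O_t}\big(z_{\mathrm{class}(w)}-w\big).$$
These polynomials are multilinear of degree at most $k-s$. So the $L\times L$ matrix with entry $f_{t'}(H_t)$ in row $t$ and column $t'$ has rank at most $\Phi(k,k-s)$.

Its diagonal entries are nonzero. If $f_{t'}(H_t)\ne0$, then $H_t$ misses $O_{t'}$, so it meets $G_{t'}$ inside $Z_{t'}$. Hence each row has at most $k$ nonzero entries. The nonzero entries of a row basis must cover all $L$ columns, and therefore $L\le k\,\Phi(k,k-s)$. $\square$

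### 6.2 The lower bound

We show that an intersecting family of weight greater than $1$ can be forced to carry out a long computation.

A *circuit* is a connected acyclic digraph with at least three nodes and no parallel arcs. Each arc carries a value in $[N]$. Each node has a function that determines its outgoing values from its incoming values. One designated node without outgoing arcs accepts or rejects according to its incoming values.

**Definition 1** A *layout* of a circuit assigns a partial tuple to each node, called its *frame*, and a class to each arc, such that:

- the frames of two distinct nodes are disjoint exactly when the nodes are adjacent;
- the arcs at a node have distinct classes, none of which is used by its frame.

**Lemma 9** *Fix the digraph of a circuit and a layout with $k$ classes. For every $N\ge2$ and every choice of node functions, there is a packing on $O(N)$ elements, with $D=N^{O(1)}$, that is violating exactly when the circuit accepts. Its list consists of one table per node, and each table depends only on the function of its node. A node with $d$ incoming arcs has a table of at most $N^d$ tuples.*

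*Proof* For each arc, create $N$ new elements in its class, one for each value. The table of a node has one tuple for each assignment of incoming values. This tuple consists of the frame, the elements representing the incoming and the resulting outgoing values, and filler elements private to the node in the remaining classes. For the designated node, include only accepting assignments.

Different nodes have different sets of arcs, so their tables are disjoint. Tuples of distinct nonadjacent nodes always meet. Tuples of adjacent nodes meet exactly when they agree on the value of the common arc.

Number the nodes $0,\dots,h$ in topological order, with the designated node last. Put $\Lambda=4N^k$. Each tuple of node $i$ receives value $\omega_i$, where
$$\omega_i=\Lambda^{-i}\quad(1\le i\le h),\qquad \omega_0=1-\sum_{i=1}^{h-1}\omega_i\ge\tfrac12 .$$
The tables after node $i$ have total weight at most $N^k\Lambda^{-i}/(\Lambda-1)\le\omega_i$.

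Let $e_i$ be the tuple describing the actual computation at node $i$. The tuple $e_h$ exists exactly when the circuit accepts. In that case $\{e_0,\dots,e_h\}$ is intersecting and has weight $1+\omega_h$.

Conversely, let $Q$ be an intersecting family in the support. If $Q$ contains $e_0,\dots,e_{i-1}$, it can contain no tuple of node $i$ other than $e_i$. Suppose $i$ is the first index for which $e_i$ is absent from $Q$ or does not exist. If $i<h$, then $Q$ weighs at most $\omega_0+\dots+\omega_i\le1$. If $i=h$, it weighs exactly $1$. So the only possible intersecting family of weight greater than $1$ is $\{e_0,\dots,e_h\}$.

Finally, an element of load greater than $1$ would have to lie in every $e_i$. But tuples of adjacent nodes share only an arc element, which occurs in just two tables. Hence the vector is a packing. $\square$

It remains to lay out many steps of pointer chasing, with pointers of $s+1$ digits, in only $k$ classes.

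**Theorem 3** *Fix $k$, $s\ge1$ and $p\ge1$ with $p\le\Phi(k,k-s-5)/(1024k^4)$. Every $p$-scan algorithm that decides with error $\frac13$ whether a point of $P^{n,k}$ violates a clique inequality uses $\Omega(n^{s+1})$ bits. This holds even for points with support $O(n^{s+1})$ and values of $O(\log n)$ bits.*

*Proof* Put $d=s+1$, $j=k-s-5$, $\ell=\lceil\log_2k\rceil+2$ and $m=k-\ell-5$. The hypothesis gives $j\ge0$ and $2^k\ge1024k^4$, so $m\ge1$.

*The program.* Take pointer chasing with $r=2p+1$ steps and $\nu=N^d$, where $N$ is even. Write pointers as $d$ digits in base $N$, so that the last digit determines the parity.

Use $2d$ registers, split into two halves. An *instruction* overwrites one register by a function of the $d$ registers in the other half. With $d$ instructions we compute the next pointer from the current one, and then the halves exchange roles. The program has $dr\le4kp$ instructions, and each depends only on $f_A$ or only on $f_B$.

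*The addresses.* We have $\Phi(k,j)\le2^{\ell+5}\Phi(m,j)\le256k\,\Phi(m,j)$. So some $i\le j$ satisfies
$$\binom mi\ge\frac{\Phi(k,j)}{256k^2}\ge4k^2p.$$
List all $i$-subsets of $[m]$ as $J_1,\dots,J_L$ so that consecutive sets differ by exchanging one element; this is the revolving door order [18].

Following Graham and Sloane [11], group these sets by the sum of their elements modulo $m$. Some group has at least $4kp$ members, and no two of its members differ by a single exchange. Assign the instructions, in order, to distinct steps $t$ for which $J_t$ is in this group. Call these steps *active*. Then
$$|J_{t'}\setminus J_t|\ge2\qquad\text{for distinct active }t,t'.\tag{3}$$

*The circuit.* For each register $\rho$, create a path
$$X_{1,\rho}\to Y_{1,\rho}\to X_{2,\rho}\to\cdots\to Y_{L-1,\rho}\to X_{L,\rho}.$$
For each active $t$, create a node $G_t$ that evaluates the instruction. Add a path $X_{t,\rho}\to Z_{t,\rho}\to G_t$ for each register it reads, and a path $G_t\to Z_{t,\rho}\to X_{t,\rho}$ for the register it writes.

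The $Y$- and $Z$-nodes copy their input. The node $X_{t,\rho}$ passes on the value written at step $t$, if there is one. Otherwise it passes on the previous value, or the initial value if $t=1$.

The designated node is $X_{L,\rho}$, where $\rho$ holds the last digit of the final pointer. It accepts when that pointer is odd. It has no outgoing arc, because the last instruction reads the other half of the registers. The digraph is connected and acyclic, and does not depend on $N$, $f_A$ or $f_B$.

*The layout.* Divide the $k$ classes into two *type* classes, $\ell$ *tag* classes, $m$ *address* classes indexed by $[m]$, and three *wire* classes.

Arcs $X\to Y$ receive the first wire class and arcs $Y\to X$ the second. Arcs between $X$- and $Z$-nodes receive the third. The $d+1$ arcs at $G_t$ receive distinct classes $a(t,\rho)$, chosen among the tag classes, the address classes outside $J_t$, and the first two wire classes. There are enough of these, since
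$$\ell+(m-i)+2=k-i-3\ge d+1 .$$

Give the registers distinct words $\tau(\rho)\in\{0,1\}^\ell$ of even weight, which is possible as $2^{\ell-1}\ge2d$. Any two of these words differ in at least two positions. Let $\bar\tau(\rho)$ be the complementary word.

The frames use two elements, named $0$ and $1$, in each class. They are given in the following table, in which unspecified entries are unused. From the frame of $Z_{t,\rho}$ we also delete the entry in class $a(t,\rho)$, if there is one.

| Node | Type 1 | Type 2 | Tag | Address |
|---|---|---|---|---|
| $G_t$ | $0$ | $0$ | | $0$ on $J_t$ |
| $X_{t,\rho}$ | $0$ | $1$ if $t$ is not active | $\tau(\rho)$ | $0$ on $J_t$; $1$ outside $J_t$ |
| $Y_{t,\rho}$ | $1$ | $0$ | $\bar\tau(\rho)$ | $1$ on $J_t\cap J_{t+1}$; $0$ outside $J_t\cup J_{t+1}$ |
| $Z_{t,\rho}$ | $1$ | $1$ | $\bar\tau(\rho)$ | $0$ outside $J_t$ |

The second condition of Definition 1 holds by construction. For the first, note that two frames share an element of a type class except in the following three cases.

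- *$G_{t'}$ and $Z_{t,\rho}$.* They meet exactly when $J_{t'}\setminus J_t$ contains a class other than $a(t,\rho)$. By (3), they are disjoint exactly when $t'=t$.
- *$X_{t',\rho'}$ with $t'$ active, and $Z_{t,\rho}$.* In the same way, their addresses are disjoint exactly when $t'=t$. Their tags are disjoint if $\rho'=\rho$. Otherwise the tags agree in at least two positions, of which at most one was deleted.
- *$X_{t',\rho'}$ and $Y_{t,\rho}$.* Their tags are disjoint exactly when $\rho'=\rho$. Their addresses are disjoint exactly when $J_t\cap J_{t+1}\subseteq J_{t'}\subseteq J_t\cup J_{t+1}$, that is, when $t'\in\{t,t+1\}$.

The disjoint pairs are thus precisely the adjacent pairs, and we have a layout.

*The reduction.* Choose an even $N=\Theta(n)$ such that the packing of Lemma 9 has at most $n$ elements. Every node has at most $d$ incoming arcs, so the support has size $O(n^d)$.

Alice lists the tables that depend on $f_A$, and Bob lists all the others. By Lemma 1, a $p$-scan algorithm with $\mu$ bits gives a protocol with $2p=r-1$ rounds. Alice speaks first, Bob's last message is the answer, and each message has $\mu+O(n\log n)$ bits. The pointer chasing bound gives
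$$2p\big(\mu+O(n\log n)\big)=\Omega(N^d/r).$$
Since $d\ge2$, we conclude that $\mu=\Omega(n^d)$. $\square$

**Corollary 1** *For $k\ge3$ and $1\le s<k$, let $\pi(k,s)$ be the least number of scans with which $O(n^s)$ words suffice for exact clique separation. Then*
$$\frac{\Phi(k,k-s)}{1024\,(k+1)^9}\ \le\ \pi(k,s)\ \le\ k\,\Phi(k,k-s)+2 .$$

*Proof* The upper bound is Theorem 2. For $s\le k-5$, the lower bound follows from Theorem 3 and the inequality $\Phi(k,j+1)\le(k+1)\Phi(k,j)$ for $j\ge0$. For $s>k-5$, the left-hand side is less than $1$. $\square$

In particular, as $k$ grows, $\pi(k,s)=2^{k\pm O(\log k)}$ throughout the range $1\le s\le k/2$. For fixed $\frac12<\alpha<1$ we get $\pi(k,\lfloor\alpha k\rfloor)=2^{(H(\alpha)+o(1))k}$, where $H$ is the binary entropy function.

## 7 Conclusion

For three indices, the linear running time of [7] can be combined with $O(n)$ words of memory. This takes three scans, and two do not suffice. For the full class of clique inequalities with $k$ indices, the same memory bound takes about $2^k$ scans. Corollary 1 gives the number for every integer exponent of $n$ below $k$, up to a factor polynomial in $k$.

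The superlinear lower bounds concern exact separation, and their instances have polynomially small violations. We leave open the trade-off for detecting only violations of constant size. It also remains to determine the polynomial factor in Corollary 1, and to reduce the constants of Algorithm 1, which grow very quickly with $k$.

## References

1. N. Alon, An extremal problem for sets with applications to graph theory, Journal of Combinatorial Theory A 40 (1985) 82–89.
2. E. Balas and L. Qi, Linear-time separation algorithms for the three-index assignment polytope, Discrete Applied Mathematics 43 (1993) 1–12.
3. E. Balas and M.J. Saltzman, Facets of the three-index assignment polytope, Discrete Applied Mathematics 23 (1989) 201–229.
4. Y.H. Chan and L.C. Lau, On linear and semidefinite programming relaxations for hypergraph matching, Mathematical Programming 135 (2012) 123–148.
5. T.M. Chan and E.Y. Chen, Multi-pass geometric algorithms, Discrete and Computational Geometry 37 (2007) 79–102.
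6. T. Dokka, I. Mourtos and F.C.R. Spieksma, Fast separation for the three-index assignment problem, Mathematical Programming Computation 9 (2017) 39–59.
7. T. Dokka, I. Mourtos and F.C.R. Spieksma, On the complexity of separation: the three-index assignment problem, research report, KU Leuven. See also [6].
8. P. Erdős and L. Lovász, Problems and results on 3-chromatic hypergraphs and some related questions, in Infinite and Finite Sets (1975) 609–627.
9. P. Erdős and R. Rado, Intersection theorems for systems of sets, Journal of the London Mathematical Society 35 (1960) 85–90.
10. S. Fafianie and S. Kratsch, Streaming kernelization, Proceedings of MFCS 2014.
11. R.L. Graham and N.J.A. Sloane, Lower bounds for constant weight codes, IEEE Transactions on Information Theory 26 (1980) 37–43.
12. V. Guruswami and K. Onak, Superlinear lower bounds for multipass graph processing, Algorithmica 76 (2016) 654–683.
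13. B. Kalyanasundaram and G. Schnitger, The probabilistic communication complexity of set intersection, SIAM Journal on Discrete Mathematics 5 (1992) 545–557.
14. I. Kremer, N. Nisan and D. Ron, On randomized one-round communication complexity, Computational Complexity 8 (1999) 21–49.
15. D. Magos and I. Mourtos, Clique facets of the axial and planar assignment polytopes, Discrete Optimization 6 (2009) 394–413.
16. X. Mao, G. Yang and J. Zhang, Gadgetless lifting beats round elimination: improved lower bounds for pointer chasing, arXiv:2411.10996 (2024).
17. J. Misra and D. Gries, Finding repeated elements, Science of Computer Programming 2 (1982) 143–152.
18. A. Nijenhuis and H.S. Wilf, Combinatorial Algorithms, second edition, Academic Press (1978).
19. N. Nisan and A. Wigderson, Rounds in communication complexity revisited, SIAM Journal on Computing 22 (1993) 211–219.
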